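# Tight Bounds on the Size of Bounded Suboptimal Policies in Sense-and-Move Planning with Clear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

FAST-PPCP (Chatterjee, Kusnur, and Likhachev 2021) accepts a policy costing up to $\alpha$ times the optimum in order to run fewer deterministic searches. Like its predecessor PPCP, it needs at least one search for every branch of the policy it returns. We determine how far a suboptimality bound can reduce the number of branches in the worst case. We consider sense-and-move problems with $n$ independent binary unknowns, each blocked with probability $q$ and each allowed to affect many actions.

For $q=1/2$ and fixed $\alpha>1$, the worst-case number of branches is, up to a polynomial factor,
$$2^n\exp\!\left(-\tfrac32(\ln 2\cdot\ln\alpha)^{2/3}n^{1/3}\right).$$
It is $\Theta(2^n)$ for $q<1/2$, and exponentially smaller than $2^n$ for $q>1/2$. One formula gives the exponential rate for all $q$ and $\alpha$. If $q=1/2$ and the costs and the number of states are polynomially bounded, the answer is $2^{n-\Theta(\sqrt{n/\log n})}$. The lower bounds are unconditional and apply to every planner that adds one branch per search. The upper bounds concern policy size and come from pruning an optimal policy. Finally, we show that FAST-PPCP with exact value estimates can run $\Omega(2^n)$ searches on a problem whose optimal policy has a constant number of branches.

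## Introduction

A robot that plans with missing information often knows which answer it hopes for: a door should be open, and a region should be traversable. Probabilistic Planning with Clear Preferences (PPCP) uses this knowledge to assemble a policy from deterministic searches (Likhachev and Stentz 2009). Each search supplies one path to the goal, and each way in which that path can be blocked calls for another search.

Chatterjee, Kusnur, and Likhachev (2021) observed that a slightly more expensive policy can need far fewer searches. Their algorithm, FAST-PPCP, favors paths with few stochastic transitions while keeping the expected cost within a factor $\alpha$ of optimal. In their experiments it often replaces hundreds of searches by a handful. They give no bound on the number of searches, and they leave open whether FAST-PPCP can be slower than PPCP.

We ask what saving *any* planner of this kind can guarantee. Better heuristics and better scheduling can remove wasted searches, but every branch of the final policy still needs one. The quantity to study is therefore $L_q(n,\alpha)$, the worst-case number of branches in a smallest $\alpha$-suboptimal policy. Trivially $L_q(n,\alpha)\le 2^n$.

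Table 1 gives our results. They concern sense-and-move problems, in which a blocked action leaves the robot in place. As in the FAST-PPCP model, one unknown may affect several actions, and the lower bounds in the table use this freedom.

| Blocking probability | Worst-case number of branches |
|---|---|
| $q<1/2$ | $\Theta(2^n)$ |
| $q=1/2$ | $2^n\exp\big(-\frac32(\ln2\cdot\ln\alpha)^{2/3}n^{1/3}+O(\log n)\big)$ |
| $q=1/2$, polynomial costs and state count | $2^{n-\Theta(\sqrt{n/\log n})}$ |
| $q>1/2$ | $\exp(n\mathsf H(q)+o(n))$ |

Table 1: Results for fixed $q$ and fixed $\alpha>1$. $\mathsf H$ is binary entropy in nats.

The probability $1/2$, used in the running example of the FAST-PPCP paper, is thus a critical point. There, every fixed $\alpha>1$ guarantees a policy smaller than $2^n$ by a superpolynomial factor, yet no fixed $\alpha$ improves the base 2. We also show that FAST-PPCP misses this guaranteed saving, even when its value estimates are exact.

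## Related Work

**Complexity of Planning with Missing Information.** The Canadian traveller problem (Papadimitriou and Yannakakis 1991) is PSPACE-complete in its stochastic form (Fried et al. 2013). Littman, Goldsmith, and Mundhenk (1998) classify the complexity of finding probabilistic plans of bounded size. These results concern the difficulty of finding a plan, and they do not give a tradeoff between its size and its cost.

**Small Policies.** Meuleau and Smith (2003) compute the best plan with a given number of branch points. Kinská et al. (2026) prune decision-tree controllers while preserving near-optimality. Both work on a given instance. To our knowledge, the worst-case tradeoff for planning with clear preferences has not been determined before.

**Approximating Monotone Functions.** The closest universal bound we know is due to Blais et al. (2014). They approximate every monotone Boolean function from below, with additive error $\varepsilon$, by a DNF of size $2^{n-\Omega_\varepsilon(\sqrt n)}$. Our approximator must be a tree that a robot can execute. Our error is also multiplicative, so very unlikely outcomes can dominate it.

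**Rényi Entropy.** Arikan (1996) and Bunte and Lapidoth (2014) relate moment costs in guessing and in task partitioning to Rényi entropy. Our Lemma 2 applies their Hölder argument to a suitable planning problem, and allocation (4) is its equality case. The matching construction of Bunte and Lapidoth uses arbitrary partitions, which need not correspond to policies, so our upper bounds require a different argument. Smoothing a potential by regularization, as we do in Theorem 1, is standard in online learning (Cesa-Bianchi and Lugosi 2006).

## Problem Definition, Assumptions and Background

**Example Domain.** A vehicle crosses $n$ sectors in order. State $(i,j)$, with $0\le j\le i\le n$, means that it has crossed $i$ sectors and taken $j$ detours. It starts at $(0,0)$. For $i<n$ it has two actions:

- A *detour* costs 1 and leads to $(i+1,j+1)$.
- A *gate* senses the unknown $h_{i+1}$. If this is free, the vehicle reaches $(i+1,j)$ at cost 1. Otherwise it stays in place at cost 2.

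From $(n,j)$ it reaches the goal at an *exit cost* $w(j)>0$, which is nondecreasing in $j$. We call this the *sector problem*.

**Problem Definition and Assumptions.** A problem has finitely many states, distinct start and goal states, and positive action costs. It has $n$ independent unknowns, each blocked with probability $q\in(0,1)$ and otherwise free. An assignment of values to all unknowns is a *world*.

Every action is either deterministic or a *sense-and-move* action, which we call a gate. A gate reveals one unknown exactly. It moves the robot if the unknown is free and leaves the robot in place otherwise. Several gates may share an unknown. We assume that some policy reaches the goal in every world.

A belief state consists of the robot's state and its observations. A *policy* is a finite tree that splits whenever an unknown is first sensed and whose leaves are all at the goal. Its number of *branches* is its number of leaves. If a belief state repeats along a branch, the segment between the two occurrences contains no split and can be deleted. Allowing history-dependent trees therefore changes nothing.

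We write $V^*$ for optimal expected cost. A policy is *$\alpha$-suboptimal* if its expected cost from the start is at most $\alpha V^*$. Throughout, $\lambda=\ln\alpha$.

**Clear Preferences.** Preferences are clear if, whenever a gate senses a new unknown, the free outcome minimizes the transition cost plus the optimal remaining cost.

The sector problem has this property. Its optimal remaining cost is nondecreasing in $j$, since any policy for $j+1$ can be copied from $j$. That cost also does not depend on the unknowns of sectors already crossed. Moreover, an optimal policy uses each unknown at most once per branch, which is condition C1 of the FAST-PPCP analysis.

We define $L_q(n,\alpha)$ as the least integer such that every problem above with clear preferences has an $\alpha$-suboptimal policy with at most that many branches.

**Searches and Branches.** In PPCP and FAST-PPCP, a search starts from a pivot belief state. It assigns actions along one *primary branch*, on which every newly sensed unknown is free.

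**Lemma 1.** *A planner that assigns actions in this way runs at least as many searches as its final policy has branches.*

*Proof.* All belief states on a primary branch have the same set of unknowns known to be blocked. Distinct leaves of a policy have distinct such sets, because their paths diverge at an unknown that is blocked on one and free on the other. For each leaf, some belief state with that leaf's set needs an action: the one just after the last blocked outcome, or the start if there is none. ∎

## Trading Cost for Branches

### Intuition

Let $q=1/2$, and suppose that at every split the blocked side carries a share $(1+b)/2$ of the expected cost. Treating an unknown as blocked without sensing it halves the tree and multiplies the cost by $1+b$. We can afford about $\lambda/b$ such steps.

A large $b$ makes these steps expensive. It also concentrates the cost on a fraction of about $e^{-nb^2/2}$ of the branches, so the others can be handled crudely. The logarithm of the total saving is about
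$$\frac{\lambda\ln 2}{b}+\frac{nb^2}{2}.$$
This is smallest at $b=(\lambda\ln2/n)^{1/3}$, which explains the cube root. The main difficulty is to show that no problem does worse by varying the shares across its tree.

### A Lower Bound

For $\sigma>0$ and $\zeta\in(0,1)$, put $\rho=\sigma/(1+\sigma)$, $\zeta_1=\zeta$ and $\zeta_0=1-\zeta$. Index 1 will mean blocked and index 0 free. The Rényi entropy of order $\rho$ is
$$R_\sigma(\zeta)=(1+\sigma)\ln(\zeta_0^\rho+\zeta_1^\rho)=\max_{0\le x\le1}\big[\mathsf H(x)-\sigma D(x\|\zeta)\big],\tag{1}$$
where $D$ is binary relative entropy. The second form is the Gibbs variational formula. It gives $\mathsf H(\zeta)\le R_\sigma(\zeta)\le\ln2$. Define
$$g(\sigma)=\sup_{0<\zeta<1}\min\{R_\sigma(\zeta),\ \sigma\ln(\zeta/q)\},\qquad \Phi_q(n,\lambda)=\sup_{\sigma>0}\,[\,n g(\sigma)-\sigma\lambda\,].$$
Note that $0\le g\le\ln2$ and $\Phi_q\ge0$.

**Lemma 2.** *For all $n$, $q$ and $\alpha\ge1$, we have $\ln L_q(n,\alpha)\ge\Phi_q(n,\lambda)$.*

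*Proof.* Fix $\sigma>0$ and $\zeta\in[q,1)$; smaller $\zeta$ do not affect $g$. Let $r=\min\{R_\sigma(\zeta),\sigma\ln(\zeta/q)\}$, and put
$$\beta=\frac{\zeta(1-q)}{q(1-\zeta)}\ge1,\qquad \mu=1-q+q\beta\ge1 .$$
Then $q\beta/\mu=\zeta$ and $(1-q)/\mu=1-\zeta$.

Consider any decision tree on $T$ unknowns with $\ell$ leaves. At a leaf, let $j$ count the unknowns seen to be blocked and $m$ those not sensed. Put $A=\mathbb E[\beta^{j+m}]/\mu^T$. We claim that
$$\ell A^\sigma\ge e^{Tr}.$$

A single leaf has $A=(\zeta/q)^T$ and satisfies the claim. Otherwise the two subtrees give $\ell=\ell_0+\ell_1$ and $A=\zeta_0A_0+\zeta_1A_1$. By Hölder's inequality and induction,
$$\ell A^\sigma\ge\Big(\sum_i\zeta_i^\rho\,(\ell_iA_i^\sigma)^{1-\rho}\Big)^{1+\sigma}\ge e^{(T-1)r+R_\sigma(\zeta)}\ge e^{Tr}.$$

Now take the sector problem with $w(j)=M\beta^j$. Trying every gate shows that $V^*\le M\mu^n+3n$. At each of its leaves, a policy has taken $j+m$ detours, so its expected cost is at least $AM\mu^n$. An $\alpha$-suboptimal policy therefore has $A\le\alpha(1+3n/M)$. Letting $M\to\infty$ gives $L_q(n,\alpha)\ge e^{nr}\alpha^{-\sigma}$. Take the supremum over $\zeta$ and $\sigma$. ∎

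For $\zeta>q$, the choice $\sigma=\mathsf H(\zeta)/\ln(\zeta/q)$ gives the simpler bound
$$\ln L_q(n,\alpha)\ge\mathsf H(\zeta)\Big(n-\frac{\lambda}{\ln(\zeta/q)}\Big).\tag{2}$$

### Pruning an Optimal Policy

Contract the non-splitting parts of an optimal policy, and label each leaf with the total cost of its branch. This gives a binary tree of height at most $n$. The *value* of such a tree is its expected label when each blocked child is taken with probability $q$.

A *pruning* is obtained by repeatedly replacing the subtree at a node by that node's blocked subtree. We say that the node is *skipped*.

Every pruning yields a policy whose expected cost is at most its value. At a skipped node, the robot omits the gate and continues as if it were blocked. It also omits all later gates with the same unknown. Each omitted action would have left it in place, so the remaining actions are executable.

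For $\lambda\ge0$, let $P(T,\lambda)$ be the least integer with the following property. Every tree of height at most $T$ with positive labels has a pruning with at most $P(T,\lambda)$ leaves and at most $e^\lambda$ times its value. Then $P(T,\lambda)\le2^T$ and $L_q(n,\alpha)\le P(n,\ln\alpha)$.

If a tree has value $C$ and its blocked subtree has value $C_1$, we call $\zeta=qC_1/C\in(0,1)$ its *share*.

**Lemma 3.** *A tree of height at most $T$ and share $\zeta$ can be pruned, multiplying its value by at most $e^\lambda$, in either of two ways.*

- ***Skip.*** *If $\ln(\zeta/q)\le t\le\lambda$, then $P(T-1,\lambda-t)$ leaves suffice.*
- ***Keep.*** *If $u_0,u_1\ge-\lambda$ satisfy*
$$\zeta_0e^{u_0}+\zeta_1e^{u_1}\le1,\tag{3}$$
*then $P(T-1,\lambda+u_0)+P(T-1,\lambda+u_1)$ leaves suffice.*

*Proof.* For Skip, discard the free subtree and prune the blocked one. The resulting value is at most $e^{\lambda-t}(\zeta/q)C$. For Keep, prune both subtrees. The resulting value is at most $\sum_i\zeta_iCe^{\lambda+u_i}$. ∎

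We will use the allocation
$$u_i=\ln\frac{\zeta_i^{\rho-1}}{\zeta_0^\rho+\zeta_1^\rho},\qquad\text{for which}\qquad\sum_i\zeta_ie^{u_i}=1,\quad\sum_ie^{-\sigma u_i}=e^{R_\sigma(\zeta)}.\tag{4}$$
The parameter $\sigma$ is an exchange rate between cost and branches. The proofs below reset it at every node, according to the remaining height and budget.

## Theoretical Analysis

### The Exponential Rate

**Theorem 1.** *Fix $q\in(0,1)$. Uniformly over $n\ge2$ and $\lambda=\ln\alpha\ge1/n$,*
$$\Phi_q(n,\lambda)\le\ln L_q(n,\alpha)\le\Phi_q(n,\lambda)+O(\sqrt n\log^2n).$$

*Proof.* Lemma 2 is the lower bound. For the upper bound we may assume that $n$ is large. Put $K=\sqrt n$ and $\Lambda=n\ln(1/q)$. A budget of at least $\Lambda$ allows every node to be skipped, leaving one leaf.

*The potential.* Let $\bar g(\sigma)=\inf_{x\ge0}[\Phi_q(1,x)+\sigma x]$. This function is concave and nondecreasing. It satisfies $g\le\bar g\le\ln2$ and $n\bar g(\sigma)-\sigma\lambda\le\Phi_q(n,\lambda)$. For $0<\lambda\le2\Lambda$, define
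$$\Psi(T,\lambda)=\max_{\sigma>0}\big[T\bar g(\sigma)-\sigma\lambda+K\ln\sigma\big]+K\ln(2e\Lambda/K).$$
Substituting $\sigma=K/\lambda$ shows that $\Psi\ge0$.

From now on, $\sigma$ denotes the maximizer. The objective is increasing below $K/\lambda$, and its value at $\sigma$ is at least its value at $\sigma/2$. Hence
$$K/\lambda\le\sigma\le2(T+K)/\lambda.\tag{5}$$

*Stability.* Suppose that $\lambda<\Lambda$ and $|\sigma u|\le\ln K$. Then $|u|\le\lambda/2$ by (5). We claim that
$$\Psi(T-1,\lambda+u)\le\Psi(T,\lambda)-\bar g(\sigma)-\sigma u+(1+\ln K)^2/K.\tag{6}$$

Optimality of $\sigma$ makes $-K/\sigma$ a supergradient of $x\mapsto T\bar g(x)-x\lambda$ at $\sigma$. Concavity, monotonicity and $0\le\bar g\le1$ give $\bar g(r\sigma)\ge\bar g(\sigma)-|r-1|$ for all $r>0$. So the expression defining $\Psi(T-1,\lambda+u)$, evaluated at $r\sigma$, is at most
$$\Psi(T,\lambda)-\bar g(\sigma)-\sigma u+K(\ln r-r+1)+(1+\ln K)|r-1|.$$
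For $0\le A\le K/2$, we have
$$\max_{r>0}\big[K(\ln r-r+1)+A|r-1|\big]=-K\ln(1-A/K)-A\le A^2/K.$$
This proves (6).

*Induction.* Let $\delta=((1+\ln K)^2+2)/K$. We show that $P(T,\lambda)\le e^{\Psi(T,\lambda)+T\delta}$ for $T\le n$ and $0<\lambda\le2\Lambda$. Single-leaf trees and budgets $\lambda\ge\Lambda$ are covered by $\Psi\ge0$. Otherwise, let $\zeta$ be the share of the tree.

If $\sigma\ln(\zeta/q)\le\bar g(\sigma)$, use Skip with $t=\bar g(\sigma)/\sigma$. Then (6) with $u=-t$ completes the step.

If not, the definition of $g$ forces $R_\sigma(\zeta)\le\bar g(\sigma)$. Take the allocation (4), which has $\sigma u_i\ge-\ln2$, and cap each $u_i$ at $(\ln K)/\sigma$. Condition (3) still holds, and
$$\sum_ie^{-\sigma u_i}\le e^{\bar g(\sigma)}(1+2/K).$$
Keep and (6) complete the step.

Finally, for $1/n\le\lambda<\Lambda$, inequality (5) gives $\Psi(n,\lambda)\le\Phi_q(n,\lambda)+O(K\log n)$. Also $n\delta=O(\sqrt n\log^2n)$. ∎

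**Corollary 1.** *Fix $\alpha>1$.*

1. *If $q<1/2$, then $2^n\alpha^{-\kappa}\le L_q(n,\alpha)\le2^n$, where $\kappa=\ln2/\ln(1/(2q))$.*
2. *If $q>1/2$, then $\ln L_q(n,\alpha)=n\mathsf H(q)+o(n)$.*

*Proof.* Part 1 is (2) with $\zeta=1/2$. The lower bound in part 2 is (2) with $\zeta$ arbitrarily close to $q$.

For the upper bound it suffices, by Theorem 1, to show that $g\le\mathsf H(q)$. Suppose that $\sigma\ln(\zeta/q)>\mathsf H(q)$. We show that the maximum in (1) is at most $\mathsf H(q)$.

For $x\ge q$ we have $\mathsf H(x)\le\mathsf H(q)$. For $x<q$, the tangent lines at $q$ give
$$\mathsf H(x)-\mathsf H(q)\le(q-x)\ln\frac q{1-q},\qquad D(x\|\zeta)\ge(q-x)\int_q^\zeta\frac{dt}{t(1-t)}.$$
The integral is at least $\ln(\zeta/q)/(1-q)$. Hence
$$\sigma D(x\|\zeta)\ge(q-x)\frac{\mathsf H(q)}{1-q}\ge(q-x)\ln\frac1{1-q}\ge\mathsf H(x)-\mathsf H(q).\qquad∎$$

### The Critical Case

At $q=1/2$ and fixed $\alpha$, the error term in Theorem 1 is larger than the whole saving. A more precise potential reduces the error to a polynomial factor.

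**Theorem 2.** *There is an absolute constant $K$ such that, for all $n\ge1$ and $\alpha>1$,*
$$2^ne^{-G}\alpha^{-1/2}\le L_{1/2}(n,\alpha)\le2^ne^{-G}\alpha^3(1+G)^K,$$
*where $G=\frac32(\ln2\cdot\ln\alpha)^{2/3}n^{1/3}$.*

For example, the largest navigation experiments with FAST-PPCP have 474 unknowns. With that many unknowns and $\alpha=1.5$, some problem needs more than $2^{466}$ branches.

*Proof of the lower bound.* Write $c=\ln2$ and $b=(c\lambda/n)^{1/3}$, so that $G=\frac32nb^2$. If $b\ge1$, the claimed bound is below 1. Otherwise take $\zeta=(1+b)/2$. We have
$$c-\mathsf H(\zeta)=\sum_{k\ge1}\frac{b^{2k}}{2k(2k-1)}\le\frac{b^2}2+\frac{b^4}5,\qquad\frac1{\ln(1+b)}\le\frac1b+\frac12.$$
Since $nb^3=c\lambda$, inequality (2) gives
$$\ln L_{1/2}(n,\alpha)\ge nc-\frac{nb^2}2-\frac{nb^4}5-\frac{c\lambda}b-\frac{c\lambda}2\ge nc-G-\frac\lambda2.\qquad∎$$

*Proof of the upper bound.* Take $K=7000$; we have not optimized this constant. Define
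$$G(T,\lambda)=\tfrac32(c^2\lambda^2T)^{1/3},\qquad F(T,\lambda)=G-K\ln(1+G)-3\lambda.$$
We prove by induction on $T$ that $P(T,\lambda)\le2^Te^{-F(T,\lambda)}$ for all $\lambda\ge0$.

The claim is trivial when $F\le0$, which includes the cases $T=0$ and $\lambda=0$. The AM–GM inequality gives $G\le\lambda+c^2T/2$, so $F\le cT$ and single-leaf trees satisfy the claim.

Now assume that $F>0$, and consider a tree with share $\zeta$. We have $G>3\lambda$. We also have $G>2K$, because the convex function $x-K\ln(1+x)$ is nonpositive at $0$ and at $2K$. Put
$$a=\frac{2G}{3\lambda}>2,\qquad\tau=\frac G{3T}=\frac{c^2}{2a^2}<\frac1{16},\qquad\varepsilon=\frac K{1+G}<\frac12,\qquad\sigma=(1-\varepsilon)a-3.$$

*A one-step estimate.* Let $a|u|\le5$. Then $|u|/\lambda$ and $1/T$ are both at most $1/2$. Using $e^y\ge1+y$, and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$G(T-1,\lambda+u)=G\cdot(1+u/\lambda)^{2/3}(1-1/T)^{1/3}\ge G+au-\tau-\frac{\frac32a^2u^2+3\tau^2}{G}.$$
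The convex function $x-K\ln(1+x)$ has slope $1-\varepsilon$ at $G$. Together with $1/G\le2\varepsilon/K$ and $6\tau<1$, this gives
$$F(T-1,\lambda+u)-F(T,\lambda)\ge\sigma u-\tau+\varepsilon\Big(\frac\tau2-\frac{3a^2u^2}K\Big).\tag{7}$$
Skip completes the induction step whenever the left side, at $u=-t$, is at least $-c$.

*Case 1: $\sigma<1/2$.* Then $a<7$. Use Skip with $t=c$, which is allowed for every share. Here $ac<5$, and the right side of (7) is at least $-c/2-1/16-75/K>-c$.

In the remaining cases $\sigma\ge1/2$. Put $b=(1-\varepsilon)c/(\sigma+1)$. Then
$$b<\frac12,\qquad c\le ab=c\,\frac{\sigma+3}{\sigma+1}\le\frac{7c}3.$$

*Case 2: $\zeta\le(1+b)/2$.* Since $\ln(2\zeta)\le b$, we may use Skip with $t=b$. We have $\sigma b=(1-\varepsilon)c-b$ and $b\ge c/a\ge\tau$. So the right side of (7) is at least
$$-c+\varepsilon\big(c-3(ab)^2/K\big)\ge-c.$$

*Case 3: $\zeta>z$, where $z=(1+b)/2$.* Use Keep, with the allocation (4) computed for $z$ in place of $\zeta$. It has $u_1\le0\le u_0$, so (3) also holds for the larger share $\zeta$. Moreover,
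$$|u_i|\le u_0-u_1=\frac1{\sigma+1}\ln\frac{1+b}{1-b}\le\frac{2.2\,b}{\sigma+1}\le\frac{4.4\,b^2}c.$$
The next-to-last bound gives $a|u_i|\le5$. The last gives $a|u_i|\le24c/a$, so $a^2u_i^2\le1152\,\tau$. By the choice of $K$, the final term of (7) is nonnegative. The number of leaves is therefore at most
$$2^{T-1}e^{-F+\tau}\sum_ie^{-\sigma u_i}=2^{T-1}e^{-F+\tau+R_\sigma(z)}.$$

It remains to show that $R_\sigma(z)\le c-\tau$. For $0<\rho<1$, every nonconstant even term in the binomial series of $(1+b)^\rho$ is negative. Hence
$$R_\sigma(z)=c+(1+\sigma)\ln\frac{(1+b)^\rho+(1-b)^\rho}2\le c-\frac{\rho b^2}2.$$
For $\sigma\ge1/2$ we have $\sigma(\sigma+3)^2\ge(\sigma+1)^3$. Therefore
$$\frac{\rho b^2}2=\frac{\sigma(1-\varepsilon)^2c^2}{2(\sigma+1)^3}\ge\frac{(1-\varepsilon)^2c^2}{2(\sigma+3)^2}=\frac{c^2}{2a^2}=\tau.\qquad∎$$

This rule works from the root downward and reads only the share of the current node. A planner with access to $V^*$ can therefore produce the pruned policy one primary branch at a time, without building the optimal tree.

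### Polynomially Bounded Costs

The hard problems for Theorem 2 have exit costs that differ by superpolynomial factors. Excluding such costs increases the guaranteed saving, but the base remains 2.

**Theorem 3.** *Let $q=1/2$, and fix $\alpha>1$ and $d\ge2$. Consider problems with at most $n^d$ states and all costs in $[1,n^d]$. The worst-case number of branches in a smallest $\alpha$-suboptimal policy is $2^{n-\Theta(\sqrt{n/\log n})}$.*

*Proof.* Let $z(x)$ be the number of blocked unknowns in world $x$.

*Upper bound.* An optimal policy repeats no belief state. Its cost $C(x)$ in world $x$ is therefore at most $W=(n+1)n^{2d}$. Also $V^*\ge1$. Put
$$\gamma=\alpha-\sqrt\alpha,\qquad t=\sqrt{(n/2)\ln(W/\gamma)},\qquad m=\lfloor n\lambda/(8t)\rfloor.$$
Then $m=\Theta(\sqrt{n/\log n})$, and $m\le t$ for large $n$.

Choose $m$ unknowns uniformly at random and skip every node that senses one of them. In world $x$, the resulting policy costs at most $C(x')$, where $x'$ is $x$ with the chosen unknowns set to blocked. For every world $y$,
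$$\Pr[x'=y]=2^{m-n}\binom{z(y)}m\Big/\binom nm\le2^{-n}\big(2z(y)/n\big)^m.$$
By Hoeffding's inequality, $z(x')>n/2+t+m$ has probability at most $\gamma/W$. Hence
$$\mathbb E\,C(x')\le e^{2m(t+m)/n}V^*+\gamma\le\sqrt\alpha\,V^*+\gamma V^*=\alpha V^*.$$
Some choice of the $m$ unknowns thus gives an $\alpha$-suboptimal policy, and it has at most $2^{n-m}$ branches.

*Lower bound.* Let $p_i=\Pr[z\ge i]$, and let $k$ be the largest integer with $p_k\ge1/n$. Standard binomial tail estimates give $k=n/2+\Theta(\sqrt{n\log n})$. Take the sector problem with $w(j)=1$ for $j<k$ and $w(j)=n^2$ otherwise. Then
$$V^*\le3n+1+n^2p_k\le5n^2p_k.$$
So an $\alpha$-suboptimal policy takes an expensive exit with probability at most $5\alpha p_k$.

Comparing consecutive binomial coefficients gives $p_{i-1}\ge p_i\cdot i/(n-i+1)$. For $k-\sqrt n\le i\le k$, this factor is $1+\Omega(\sqrt{\log n/n})$. Hence $p_{k-\Delta}\ge(5\alpha+2)p_k$ for some $\Delta=O(\sqrt{n/\log n})$.

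It follows that, with probability at least $2/n$, both $z\ge k-\Delta$ and the policy takes a cheap exit. The number of detours equals $z$ plus the number of free unknowns left unsensed. So on this event, fewer than $\Delta$ unsensed unknowns are free.

Put $m_0=\max\{4\Delta,8\ln n\}$. Conditional on a leaf with $m\ge m_0$ unsensed unknowns, Hoeffding's inequality bounds the probability of that event by $e^{-m/8}\le1/n$. The leaves with $m<m_0$ must therefore have total probability at least $1/n$. Each has probability at most $2^{m_0-n}$, so there are at least $2^{n-m_0}/n$ of them. ∎

### The Worst Case of FAST-PPCP

We use the following specification (Chatterjee, Kusnur, and Likhachev 2021, Theorem 1 and Policy Growth). A path is *acceptable* if adding it keeps the estimated cost of the partial policy within the bound $\mathtt B^{\mathsf L}$. A search returns an acceptable path of least weight. A deterministic transition has weight 1, and a stochastic transition has weight equal to the number of edges in the search graph. Branches are removed only after a search finds no acceptable path.

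We say that the estimates are *exact* if each belief state's initial estimate is its optimal cost and $\mathtt B^{\mathsf L}=\alpha V^*$.

**Theorem 4.** *Let $q=1/2$, fix $\alpha>1$, and put $k=\lceil\log_2(8\alpha)\rceil$. For all large $n$ there is a problem with clear preferences, with one gate per unknown, such that:*

1. *an optimal policy has at most $k^2+k+1$ branches;*
2. *FAST-PPCP with exact estimates runs at least $2^n/(512\alpha^2)$ searches.*

*Proof.* Every gate costs 1 if free and 2 if blocked. At the start, the robot makes an irreversible choice between two routes. Let $N=n-2k-1$.

*Route B* costs 1 to enter. The robot may then try a gate that leads directly to the goal, or pay 1 to enter a chain of $N$ stages ending at the goal. Each stage is crossed by its own gate or by a detour of cost 5.

Trying the gate of a stage costs 4 in expectation, including the detour if it is needed. So the unique optimal policy within B tries the first gate and, if that is blocked, tries all $N$ gates of the chain. It has $2^N+1$ branches and total cost $B_0=2N+3$.

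*Route A* costs $x$ to enter. It has two consecutive stages leading to the goal, each crossed by any one of $k$ parallel gates. Each stage also has an emergency exit to the goal of cost $2B_0$. The optimal cost after entry satisfies
$$W_A\le4k+2+2\cdot2^{-k}\cdot2B_0<B_0/\alpha$$
for large $n$. Set $x=B_0/\alpha-W_A$.

Then $V^*=B_0/\alpha$, and every optimal policy takes A. A policy on A has at most $k(k+1)+1$ branches, which proves part 1. In both routes the far side of a gate is at least as good as its near side with the gate blocked, so preferences are clear.

A gate that has been passed cannot be reached again. With exact estimates, the estimated cost of a partial policy is therefore the true cost of its best completion. The bound is $\mathtt B^{\mathsf L}=B_0$.

In the first search, the two-step path through the first gate of B is acceptable. So the returned path has at most one stochastic transition. Any such path in A ends at an emergency exit, which it reaches with probability at least $1/2$. Its estimate exceeds $B_0$, so the first search enters B.

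In every later search an optimal continuation is acceptable, so no branch is ever removed. The final policy takes B and costs at most $B_0$. It is therefore the optimal policy within B. By Lemma 1, the number of searches is at least $2^N\ge2^n/(512\alpha^2)$. ∎

Given the same estimates, each PPCP search on this problem returns a primary branch of an optimal policy and creates no Bellman error. PPCP therefore stops after at most $k^2+k+1$ searches. This confirms, with an exponential gap, the possibility raised by the authors of FAST-PPCP that it can be slower than PPCP.

## Conclusion and Limitations

For sense-and-move problems with a common blocking probability, we determined how many branches a bounded suboptimal policy needs in the worst case. A fixed suboptimality factor improves on $2^n$ by at most a constant factor when $q<1/2$, by $\exp(\Theta(n^{1/3}))$ when $q=1/2$, and by an exponential factor when $q>1/2$. A planner that guarantees fewer searches must restrict the class of problems or let one search serve many branches.

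Our upper bounds show that small policies exist. They do not bound the work needed to find such a policy without access to optimal values. The lower bounds in Theorems 1–3 use unknowns that affect many gates, and we do not determine the worst case when each unknown affects only one door. All of our results are worst-case statements, so they are consistent with the large savings that FAST-PPCP achieves on its benchmarks.
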